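# A short Lyapunov proof of tight bounds on the convergence rate of primal-dual dynamics for equality constrained convex problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ozaslan and Jovanović established tight bounds on the exponential convergence rate of primal-dual gradient flow dynamics for feasible, smooth, strongly convex problems with linear equality constraints of arbitrary rank. Their proof uses the Kalman–Yakubovich–Popov lemma and a case analysis of the resulting frequency-domain inequality. We prove the same theorem, with the same constants, by differentiating one explicit quadratic function whose cross term contains the pseudoinverse of the constraint matrix. The decay estimate needs only cocoercivity of the gradient and completion of squares, and the two convergence regimes correspond to two values of one scalar parameter. We also show that the bound is attained as a decay exponent except in a single critically damped case, where it holds only as a supremum.

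*Index Terms*—Convergence rate, convex optimization, Lyapunov functions, primal-dual gradient flow, pseudoinverse.

## I. INTRODUCTION

Consider the convex program

$$\underset{x}{\text{minimize}}\ \ f(x)\qquad \text{subject to}\ \ Ex-q=0 \tag{1}$$

with a smooth strongly convex objective $f:\mathbb R^n\to\mathbb R$, a nonzero matrix $E\in\mathbb R^{d\times n}$, and a vector $q\in\mathbb R^d$. Descending in $x$ and ascending in the multiplier $y\in\mathbb R^d$ on the Lagrangian $f(x)+y^T(Ex-q)$, with time scales $\alpha_1,\alpha_2>0$, gives the Primal-Dual (PD) dynamics

$$\dot x=-\alpha_1\big(\nabla f(x)+E^Ty\big),\qquad \dot y=\alpha_2\,(Ex-q). \tag{2}$$

Our goal is an elementary proof of the bounds on the worst-case convergence rate of (2) due to Ozaslan and Jovanović [1].

These dynamics go back to [2]. Their exponential stability for full row rank $E$ was proved in [3] using a quadratic Lyapunov function, and a proximal variant was treated in [4] using integral quadratic constraints. The rank assumption was removed in [5], and a contraction estimate that allows redundant constraints was given in [6]. The Lyapunov functions in [3], [6] couple the primal and dual errors through $E^T$, and the rates they certify deteriorate with the condition number of $E$. For objectives whose Hessian is a multiple of the identity, the decay rates of the damped harmonic oscillator were recovered in [7]. More recently, common Lyapunov matrices were used in [8] to search numerically for rates under inequality constraints.

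The bounds in [1] are tight and do not involve the condition number of $E$. The only proof of them that we know is the original one. It separates the linear part of (2) into modes, passes to the frequency domain by the Kalman–Yakubovich–Popov lemma, and applies the Routh–Hurwitz test to the shifted transfer functions. It then characterizes nonnegativity of a quartic in the frequency and determines, case by case, the sign of an expression with radicals. The Lyapunov function remains implicit.

In this paper, we replace these steps with a direct computation. We couple the errors through the pseudoinverse of $E$ instead of its transpose. Differentiating the cross term then produces orthogonal projectors in place of $E^TE$ and $EE^T$, so that all modes are handled at once and the largest singular value never appears.

Cross terms of this kind are not new. Ours is the analogue of the position–velocity product in the perturbed energy method for damped wave equations [9] and of the corrector in the hypocoercivity method of [10]. In particular, the unshifted corrector used for Langevin dynamics in [11] is a pseudoinverse. The splitting of $\nabla f$ into a linear part and a cocoercive remainder follows [1], [4]. Our contribution is the choice of weight and the short estimate that together give the exact constants of [1].

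Section II collects the standard facts that we use. Section III states the theorem, Section IV proves it, Section V evaluates the bounds on an example, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathcal R(A)$ for the range of a matrix $A$, and $A^\dagger$ for its Moore–Penrose pseudoinverse. The extreme nonzero singular values of $E$ are $\underline\sigma\le\bar\sigma$.

## II. BACKGROUND

The matrices $AA^\dagger$ and $A^\dagger A$ are the orthogonal projectors onto $\mathcal R(A)$ and $\mathcal R(A^T)$. For $A\neq0$, the norm $\|A^\dagger\|$ is the reciprocal of the smallest nonzero singular value of $A$.

Suppose that (1) is feasible. It has a unique minimizer $x^*$, and there is a unique $y_0^*\in\mathcal R(E)$ with $\nabla f(x^*)+E^Ty_0^*=0$. With a trajectory of (2) we associate the equilibrium $(x^*,\bar y^*)$, where

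$$\bar y^*:=y_0^*+(I-EE^\dagger)\,y(0).$$

Both $y(0)-\bar y^*$ and $\dot y=\alpha_2E(x-x^*)$ lie in $\mathcal R(E)$. Hence

$$y(t)-\bar y^*\in\mathcal R(E),\qquad \forall\, t\ge0. \tag{3}$$

We also use cocoercivity of the gradient [12, Theorem 2.1.5]. If $\phi:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $(\nabla\phi(a)-\nabla\phi(b))^T(a-b)\le\ell\|a-b\|^2$ for all $a,b$, then

$$\|\nabla\phi(a)-\nabla\phi(b)\|^2\le\ell\,(\nabla\phi(a)-\nabla\phi(b))^T(a-b),\qquad\forall\,a,b. \tag{4}$$

This is usually stated for $\ell>0$, and the case $\ell=0$ follows by letting $\ell\downarrow0$. Inequality (4) is also the sector bound from which the proof in [1] starts.

## III. MAIN RESULTS

We work under the hypotheses of [1].

*Assumption 1:* The vector $q$ lies in $\mathcal R(E)$, the function $f$ is $m$-strongly convex, and $\nabla f$ is $L$-Lipschitz, where $0<m\le L$.

The vector field in (2) is then globally Lipschitz, so solutions exist for all time. We call $\lambda$ a *decay exponent* if there is a constant $c$ such that every trajectory satisfies

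$$\|(x(t),y(t))-(x^*,\bar y^*)\|\le c\,e^{-\lambda t}\,\|(x(0),y(0))-(x^*,\bar y^*)\|,\qquad\forall\,t\ge0. \tag{5}$$

The *convergence rate* $\rho$ is the supremum of the decay exponents.

**Theorem 1:** Under Assumption 1, the following statements hold.

(i) Dynamics (2) are globally exponentially stable in the sense of (5), and $\rho\ge\bar\rho$ for a number $\bar\rho$ that depends only on $(m,L,\underline\sigma,\alpha_1,\alpha_2)$ and satisfies

$$\frac{\alpha_1m}{4}\le\bar\rho\le\frac{\alpha_1m}{2}\qquad\text{if }\ \frac{\alpha_2}{\alpha_1}\ge\frac{mL}{4\underline\sigma^2}, \tag{6a}$$

$$\bar\rho=\frac{\alpha_1L}{2}\left(1-\sqrt{1-\frac{4\underline\sigma^2\alpha_2}{L^2\alpha_1}}\right)\qquad\text{if }\ \frac{\alpha_2}{\alpha_1}\le\frac{mL}{4\underline\sigma^2}. \tag{6b}$$

(ii) The upper bound in (6a) and the value in (6b) are tight for every $m$, $L$, $E$ and every ratio $\alpha_2/\alpha_1$ in the respective regime. In regime (6a), the objective $f(x)=\frac m2\|x\|^2$ gives $\rho=\alpha_1m/2$. In regime (6b), the objective $f(x)=\frac L2\|x\|^2$ gives $\rho=\bar\rho$.

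(iii) The number $\bar\rho$ is itself a decay exponent, except in the *critically damped case*, where $m=L$ and $\alpha_2/\alpha_1=m^2/(4\underline\sigma^2)$. In that case $\bar\rho=\alpha_1m/2$, and (5) holds for every $\lambda<\bar\rho$ but not for $\lambda=\bar\rho$.

Parts (i) and (ii) give [1, Theorem 1], where tightness is shown by an example with $m=L$. Part (iii) explains why we define $\rho$ as a supremum. If "rate" is instead taken to mean an exponent attained in (5), our proof gives the theorem in every case but the critically damped one, and there (6b) is false under that reading.

The proof also supplies a value in regime (6a). Outside the critically damped case, we obtain

$$\bar\rho=\frac{\alpha_1}{2}\left(L-\frac{L-m}{\sqrt{1-\alpha_1m^2/(4\alpha_2\underline\sigma^2)}}\right). \tag{7}$$

This equals $\alpha_1m/2$ when $m=L$, and it tends to $\alpha_1m/2$ as $\alpha_2\to\infty$, in agreement with the limit found in [1, Section IV-D]. We do not claim that (7) is the exact worst-case rate throughout regime (6a).

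## IV. PROOF OF MAIN THEOREM

Let

$$\tilde x:=x-x^*,\qquad \tilde y:=\sqrt{\alpha_1/\alpha_2}\,(y-\bar y^*),\qquad A:=\sqrt{\alpha_2/\alpha_1}\,E,\qquad \sigma:=\sqrt{\alpha_2/\alpha_1}\,\underline\sigma .$$

From now on, a dot denotes the derivative with respect to $\tau:=\alpha_1t$. With $g:=\nabla f(x)-\nabla f(x^*)$, relations (2) and (3) become

$$\dot{\tilde x}=-g-A^T\tilde y,\qquad \dot{\tilde y}=A\tilde x,\qquad \tilde y\in\mathcal R(A). \tag{8}$$

Fix a parameter $\mu$ with $0<\mu\le m$ and $\mu<2\sigma$, and define

$$V:=\|\tilde x\|^2+2p^T\tilde x+\|\tilde y\|^2,\qquad p:=\frac\mu2A^\dagger\tilde y,\qquad \theta:=\sqrt{1-\frac{\mu^2}{4\sigma^2}}\in(0,1). \tag{9}$$

Since $\|A^\dagger\|=1/\sigma$, we have

$$\|p\|^2\le(1-\theta^2)\|\tilde y\|^2. \tag{10}$$

In particular, $V\ge\|\tilde x+p\|^2+\theta^2\|\tilde y\|^2$, so $V$ is a positive definite quadratic form in $(\tilde x,\tilde y)$. We prove its decay in Section IV-A, choose $\mu$ in Section IV-B, and establish tightness in Section IV-C.

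### A. Decay of the Lyapunov function

Write $g=\mu\tilde x+u$. Applying (4) to the convex function $f-\frac\mu2\|\cdot\|^2$ with $\ell=L-\mu$ gives

$$\|u\|^2\le(L-\mu)\,u^T\tilde x. \tag{11}$$

We differentiate $V$ along (8) and use $A^\dagger A\preceq I$ and $AA^\dagger\tilde y=\tilde y$:

$$\begin{aligned}\dot V&=-2(\tilde x+p)^Tg+\mu\,\tilde x^TA^\dagger A\tilde x-\mu\,\tilde y^TAA^\dagger\tilde y\\ &\le-2(\tilde x+p)^T(\mu\tilde x+u)+\mu\|\tilde x\|^2-\mu\|\tilde y\|^2\\ &=-\mu V-2(\tilde x+p)^Tu.\end{aligned} \tag{12}$$

To bound the last term, let $w_\pm:=p+(1\pm\theta)\tilde x$. Expanding the squares and using (10), we find

$$\frac{\|w_-\|^2}{1-\theta}+\frac{\|w_+\|^2}{1+\theta}=2\|\tilde x\|^2+4p^T\tilde x+\frac{2\|p\|^2}{1-\theta^2}\le2V. \tag{13}$$

Note that $\tilde x+p=w_-+\theta\tilde x$. If $\mu<L$, we apply (11), maximize over $\|u\|$, and then apply (13):

$$-2(\tilde x+p)^Tu\ \le\ 2\|w_-\|\|u\|-\frac{2\theta}{L-\mu}\|u\|^2\ \le\ \frac{L-\mu}{2\theta}\|w_-\|^2\ \le\ (L-\mu)\frac{1-\theta}{\theta}\,V. \tag{14}$$

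If $\mu=L$, then $u=0$ by (11), and both ends of (14) vanish. Combining (12) and (14) yields

$$\dot V\le-2r(\mu)\,V,\qquad r(\mu):=\frac12\left(L-\frac{L-\mu}{\theta}\right). \tag{15}$$

Because $V$ is a positive definite quadratic form and $\tau=\alpha_1t$, the number $\alpha_1r(\mu)$ is a decay exponent.

### B. The two convergence regimes

Take

$$\mu=\min\{m,\ 4\sigma^2/L\}.$$

Then $\mu^2\le m\cdot4\sigma^2/L\le4\sigma^2$, with equality throughout only if $m=L=2\sigma$, which is the critically damped case. In every other case $\mu$ is admissible, and $\bar\rho:=\alpha_1r(\mu)$ is a decay exponent.

*Regime $4\sigma^2\ge mL$.* Here $\mu=m$, which gives (7). Moreover, $(L-m)/L\le\theta^2\le1$, and therefore

$$L-m\ \le\ \frac{L-m}{\theta}\ \le\ \sqrt{L(L-m)}\ \le\ L-\frac m2 .$$

Hence $m/4\le r(\mu)\le m/2$, which is (6a).

*Regime $4\sigma^2\le mL$.* Here $\mu=4\sigma^2/L$, so $\theta^2=1-4\sigma^2/L^2$ and $L-\mu=L\theta^2$. Hence $r(\mu)=\frac L2(1-\theta)$, which is (6b).

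*Critically damped case.* Every $\mu\in(0,m)$ is admissible, and

$$\frac{L-\mu}{\theta}=L\sqrt{\frac{L-\mu}{L+\mu}}\to0\qquad\text{as }\mu\uparrow m=L.$$

Thus every $\lambda<\alpha_1m/2$ is a decay exponent, and $\rho\ge\bar\rho:=\alpha_1m/2$. This value satisfies both (6a) and (6b).

This proves (i) and the positive assertions in (iii).

### C. Tightness of the bounds

For $h\in[m,L]$, the objective $f(x)=\frac h2\|x\|^2$ satisfies Assumption 1 and gives $g=h\tilde x$. Choose unit singular vectors $a,b$ with $Aa=\sigma b$ and $A^Tb=\sigma a$. Then $(\tilde x,\tilde y)=(\xi a,\eta b)$ solves (8) whenever

$$\begin{bmatrix}\dot\xi\\ \dot\eta\end{bmatrix}=\begin{bmatrix}-h&-\sigma\\ \sigma&0\end{bmatrix}\begin{bmatrix}\xi\\ \eta\end{bmatrix}. \tag{16}$$

Consequently, $\rho\le-\alpha_1\operatorname{Re}s$ for each root $s$ of $s^2+hs+\sigma^2$.

In regime (6a), take $h=m$. The roots sum to $-m$, so $\rho\le\alpha_1m/2$. Equality follows from Section IV-B, which applies to this objective with $L$ replaced by $m$.

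In regime (6b), take $h=L$. One root is $-\frac L2\big(1-\sqrt{1-4\sigma^2/L^2}\big)$, so $\rho\le\bar\rho$, and equality follows from (i). This proves (ii).

Finally, suppose that $m=L=2\sigma$. Applying (4) to $f-\frac m2\|\cdot\|^2$ with $\ell=0$ shows that $g=m\tilde x$ for every $f$ satisfying Assumption 1. For $h=m$, the matrix in (16) has the double eigenvalue $-m/2$ and is not a multiple of the identity. Some solution therefore has norm asymptotic to a positive multiple of $\tau e^{-m\tau/2}$, and (5) fails for $\lambda=\alpha_1m/2$. This completes the proof of (iii). ∎

## V. NUMERICAL ILLUSTRATION

We evaluate the formulas for the parameters $(m,L,\underline\sigma,\alpha_1)=(1,10,0.1,1)$ of [1, Section V], for which the two regimes meet at $\alpha_2=250$. The entries below are rounded values of closed-form expressions and involve no simulation. The last column is the rate of the quadratic objective in Theorem 1(ii), with $h=L$ in the first two rows and $h=m$ in the last two. The worst-case rate lies between the last two columns.

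| $\alpha_2$ | $\mu$ | guaranteed rate $\bar\rho$ | rate of the quadratic example |
|---|---|---|---|
| 25 | 0.1 | 0.025 | 0.025 |
| 250 | 1 | 0.257 | 0.257 |
| 2500 | 1 | 0.477 | 0.500 |
| 25000 | 1 | 0.498 | 0.500 |

For comparison, the cross term built on $E^T$ certifies the rate $\frac14\min\{\alpha_2\underline\sigma^2/L,\ m\underline\sigma^2/\bar\sigma^2\}$ in [6, Lemma 12]. In all four rows, this is $2.5\times10^{-3}$ when $\bar\sigma=1$ and $2.5\times10^{-11}$ when $\bar\sigma=10^4$. The entries of the table do not depend on $\bar\sigma$.

## VI. CONCLUSION

For smooth strongly convex problems with feasible linear equality constraints, the rate bounds of [1] follow from the single Lyapunov function (9) and the three estimates (12)–(14). The pseudoinverse in the cross term explains why the condition number of $E$ is absent. The proof also explains the threshold between the two regimes. Since $r'(\mu)=(4\sigma^2-\mu L)/(8\sigma^2\theta^3)$, the certified rate increases with $\mu$ up to $4\sigma^2/L$, while convexity of $f-\frac\mu2\|\cdot\|^2$ is guaranteed only for $\mu\le m$. The regime changes where these two limits coincide.
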